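# Actual Error of the Extended State Distributed Kalman Filter at Relay Nodes: An Information Delay Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how the actual error of the extended state distributed Kalman filter grows with the age $d$ of the freshest measurement that can have reached a node. The system matrix is constant and nonsingular, the topology may switch, and the positive fusion weights are bounded below. Every measuring node is assumed to collect an observable set of data within a fixed number of steps. The covariance reported by the filter is then at least exponential in $d$. Nevertheless, if no eigenvalue lies outside the unit circle and the nodes use a common feedforward term, the mean square error is $O(d^{2r})$, where $r$ is the size of the largest Jordan block on the circle. The constant does not depend on the size of the network. If the uncertain dynamics enter controllably, no protocol achieves a better order. The cause is the inflation factor $1+\theta$ in the prediction step: removing it, or tuning it to minimize the predicted trace, can make the actual error exponential in the network size. For unstable plants with common feedforward and constant $\theta$, the exact worst-case exponential rate is found.

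## I. Introduction

In a large sensor network, many nodes take no useful measurement. A target is seen by a few nearby sensors, and the other nodes learn about it through relays and intermittent links. For these nodes, a bounded error is a weak guarantee. One needs to know how the error grows with the time that information takes to arrive.

Many distributed filters fuse estimates by covariance intersection [1]. Their stability under collective observability was proved in [2], [3], and on switching graphs without global connectivity in [4]. These proofs bound the error by the covariance that the filter reports, and the resulting bounds are exponential in the time needed to collect the data. For a fixed graph, [5] expresses the actual steady-state covariance through a Lyapunov equation for the whole network. Two related ideas appear in observer design. Discounted Gramians are used to construct gains in [6], and explicit age counters are used to reject stale estimates in [7].

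For systems with nonlinear uncertain dynamics, He, Zhang, Xue and Fang [8] introduced the extended state distributed Kalman filter (ESDKF). Its prediction step multiplies the covariance by $1+\theta$, in order to dominate the correlation between the estimation error and the increment of the uncertain dynamics. The sequel [9] proves boundedness when $\theta$ varies in a fixed positive interval, and proposes choosing $\theta$ to minimize the predicted trace. From this viewpoint the inflation is a cost, paid again at every hop. Does the estimate itself pay this cost?

We answer this question for a constant nonsingular system matrix, under Assumptions 1–3 below. There are three contributions.

First, we bound the actual error in terms of the information delay, uniformly over networks. Suppose that the extended system has spectral radius one and the feedforward term is common to all nodes. Then the bound is polynomial, and under a controllability condition it has the best order that any protocol can achieve. To our knowledge, no polynomial bound uniform over networks was previously known for such a filter. It cannot be obtained from the reported covariance, which we show to be exponential.

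Second, we show that the inflation is responsible for this accuracy. On a family of fixed strongly connected digraphs, both the uninflated filter and the trace-minimizing rule have exponentially large actual error.

Third, we give bounds for unstable plants, and for node-dependent feedforward when there is no strictly stable mode. Exactly solvable examples show that their exponents are sharp.

Section II formulates the problem and Section III states the results. Section IV contains the examples, and Section V concludes. The proofs are in the appendices.

### A. Notations

We write $|x|$ for the Euclidean norm, $|x|_M^2=x^\top Mx$, and $\|M\|$ for the spectral norm. For a random vector, $\|x\|_2=(E|x|^2)^{1/2}$. The $j$th coordinate vector is $e_j$. The positive constants $C$ and $c$ may change from line to line.

## II. Preliminaries and Problem Formulation

### A. Preliminaries in Graph Theory

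The nodes are $1,\dots,N$. At time $k\ge1$, the topology is described by a row stochastic matrix $\mathcal A_k=[a_{i,j}(k)]$. Node $i$ hears node $j$ if $a_{i,j}(k)>0$. Set $\mathcal A_0=I$.

For $s\le t$, write $(s,l)\to(t,j)$ if
$$[\mathcal A_{t-1}\cdots\mathcal A_s]_{j,l}>0,$$
where an empty product is $I$. This means that data acquired by node $l$ at time $s$ can reach node $j$ before the exchange at time $t$.

### B. Problem Formulation

Consider
$$x_{k+1}=\bar Ax_k+\bar GF_k+\bar\omega_k,\qquad y_{k,i}=\bar H_{k,i}x_k+v_{k,i},$$
where $x_k\in\mathbb R^n$ and $F_k=F(x_k,k)\in\mathbb R^p$ is uncertain. Following [8], let $X_k=(x_k^\top,F_k^\top)^\top\in\mathbb R^m$, $m=n+p$, and $u_k=F_{k+1}-F_k$. Then
$$X_{k+1}=AX_k+Du_k+\omega_k,\qquad y_{k,i}=H_{k,i}X_k+v_{k,i},\tag{1}$$
where
$$A=\begin{pmatrix}\bar A&\bar G\\0&I_p\end{pmatrix},\quad D=\begin{pmatrix}0\\I_p\end{pmatrix},\quad\omega_k=\begin{pmatrix}\bar\omega_k\\0\end{pmatrix},\quad H_{k,i}=(\bar H_{k,i}\ \ 0).$$
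Since $1$ is an eigenvalue of $A$, its spectral radius $\rho$ is at least one. Let $r$ be the largest size of a Jordan block of $A$ whose eigenvalue has modulus one.

Take design matrices $Q_k,\bar Q_k\ge0$ and $R_{k,i},P_{0,i}>0$, and put $S_{k,i}=H_{k,i}^\top R_{k,i}^{-1}H_{k,i}$. In information form, the ESDKF has three steps.

*Prediction:*
$$\bar X_{k,i}=A\hat X_{k-1,i}+D\hat u_{k-1,i},\qquad\bar P_{k,i}=(1+\theta_{k,i})AP_{k-1,i}A^\top+\hat Q_{k,i},\tag{2}$$
where $\hat Q_{k,i}=(1+\theta_{k,i}^{-1})\bar Q_{k-1}+Q_{k-1}$.

*Measurement update:*
$$\tilde P_{k,i}^{-1}=\bar P_{k,i}^{-1}+S_{k,i},\qquad\tilde P_{k,i}^{-1}\tilde X_{k,i}=\bar P_{k,i}^{-1}\bar X_{k,i}+H_{k,i}^\top R_{k,i}^{-1}y_{k,i}.$$

*Local fusion:*
$$P_{k,i}^{-1}=\sum_ja_{i,j}(k)\tilde P_{k,j}^{-1},\qquad P_{k,i}^{-1}\hat X_{k,i}=\sum_ja_{i,j}(k)\tilde P_{k,j}^{-1}\tilde X_{k,j}.$$

All matrices, weights and parameters $\theta_{k,i}$ are deterministic.

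In [8], the feedforward $\hat u_{k,i}$ is a saturated increment of a nominal model $\bar F$. We call it *common* if it does not depend on $i$. This is the case when $\bar F$ depends only on time, and when $\hat u_{k,i}=0$ as in [9].

We regard the initial estimates as measurements at time zero. Thus $y_{0,i}=\tilde X_{0,i}=\hat X_{0,i}$, $H_{0,i}=I$, $R_{0,i}=\tilde P_{0,i}=P_{0,i}$ and $v_{0,i}=\hat X_{0,i}-X_0$. A pair $(t,j)$ is *active* if $H_{t,j}\ne0$.

**Assumption 1.** The matrix $\bar A$ is nonsingular. For some $b\ge1$ and all $k\ge0$ and $i$, each of
$$E|u_k|^2,\quad E|\hat u_{k,i}|^2,\quad E|\omega_k|^2,\quad E|v_{k,i}|^2_{R_{k,i}^{-1}},\quad\|Q_k\|,\quad\|\bar Q_k\|,\quad\|S_{k,i}\|$$
is at most $b$.

The disturbances need not be independent or have zero mean, and $F_k$ may be unbounded. We never use the property that $P_{k,i}$ dominates the error covariance.

**Assumption 2.** The diagonal weights are positive, and every positive weight is at least $a\in(0,1)$. Moreover, $0<\theta\le\theta_{k,i}\le\bar\theta$ for all $k\ge1$ and $i$.

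The filter of [8] is the case $\theta=\bar\theta$.

**Assumption 3.** There are an integer $L\ge0$ and a number $\alpha>0$ such that, for every active $(t,j)$, with $\ell=\min(L,t)$,
$$\sum_{s=t-\ell}^{t}\ \sum_{l:\,(s,l)\to(t,j)}|A^{s-t+\ell}x|^2_{S_{s,l}}\ge\alpha|x|^2\qquad\text{for all }x.$$

For $t=0$ this says $P_{0,j}^{-1}\ge\alpha I$, which also settles every $t\le L$. Nothing is required of a node at a time when it does not measure.

Suppose, for example, that only $N_0$ nodes measure. Suppose that they are collectively observable over windows of length $\bar N$, and jointly strongly connected among themselves over intervals of length at most $k^0$, as in [8]. Any $N_0k^0$ consecutive steps contain $N_0-1$ complete intervals, so each of these nodes reaches all the others in that time. Hence $L=\bar N+N_0k^0$ works, however many relays are attached.

**Definition 1.** The *information delay* of node $i$ at time $k$ is
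$$d_{k,i}=\min\{k-s:\ 0\le s\le k,\ (s,l)\text{ is active and }(s,l)\to(k+1,i)\text{ for some }l\}.$$

This is an age of information in the sense of [7]. It is at most $k$, and a hop counter computes it online. Our objective is to bound
$$\mathrm{MSE}_{k,i}=E|\hat X_{k,i}-X_k|^2$$
in terms of $d_{k,i}$.

## III. Main Results

Define
$$\beta=\frac1{1+\theta},\qquad\gamma=\frac{\beta}{\rho^2},\qquad\kappa=\frac{\ln\big((1+\bar\theta)\rho^2/a\big)}{\ln\big((1+\theta)\rho^2\big)}>1.$$

**Theorem 1.** Let Assumptions 1–3 hold. Suppose that the feedforward is common, or that $A$ has no eigenvalue of modulus less than one. For every $k$ and $i$, with $d=d_{k,i}$, the following hold.

(a) If $\rho=1$ and the feedforward is common, then
$$\mathrm{MSE}_{k,i}\le C^{L+1}(d+1)^{2r}.$$

(b) If $\rho=1$, then
$$\mathrm{MSE}_{k,i}\le C^{L+1}(d+1)^{4r-2}.$$

(c) If $\rho>1$, then for every $\kappa'>\kappa$,
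$$\mathrm{MSE}_{k,i}\le C^{L+1}\rho^{2\kappa'd}.$$

Here $C$ depends only on $A,a,b,\alpha,\theta,\bar\theta$ and, in (c), on $\kappa'$. It does not depend on $N,L,k,i$ or the topologies.

The next theorem compares these bounds with what the filter reports, and with what any protocol can achieve.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $d=d_{k,i}$.

(a) The reported covariance satisfies
$$\|P_{k,i}\|\ge\frac{1-\beta}{b}\,(1+\theta)^d\rho^{2d}.$$

(b) Suppose that $(\bar A,\bar G)$ is controllable and $d\ge1$. Consider any estimator of $X_k$ that is a function of the data $y_{s,l}$ with $s\le k$ and $(s,l)\to(k+1,i)$. On some noise-free trajectory with $|u_t|^2\le b$ for all $t$, its squared error is at least
$$c\max\{d^{2r},\rho^{2d}\},$$
where $c$ depends only on $A,D,b$.

Thus, for fixed $L$ and controllable $(\bar A,\bar G)$, Theorem 1(a) has the optimal order at every node of every admissible network. Flooding all raw measurements could improve only the constant. For instance, the plant simulated in [8] has $\rho=1$ and $r=3$. With common feedforward, its worst-case mean square error at a relay has order $d^6$, whereas the reported covariance is at least of order $(1+\theta)^d$.

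For unstable plants with $\theta=\bar\theta$, we have $\kappa\to1$ as $\theta\to\infty$. Strong inflation therefore brings the exponential rate in Theorem 1(c) arbitrarily close to the optimal one.

To explain the mechanism, fix $(k,i)$ and follow the fusion weights backwards in time. Let $J_{-1}=i$, and let $J_0,\dots,J_k$ be the Markov chain with
$$\Pr(J_\tau=l\mid J_{\tau-1}=j)=a_{j,l}(k-\tau).$$
This walk is independent of the disturbances, and $\mathbb E_J$ denotes the average over it. A subscript $[\tau]$ stands for the pair $(k-\tau,J_\tau)$. Let $\chi_\tau$ be the indicator that this pair is active, and put
$$W_\tau=\prod_{l=0}^{\tau-1}(1+\theta_{[l]})^{-1},\qquad\mu_\tau=\mathbb E_J[W_\tau\chi_\tau].$$
Sums along the walk are restricted to $0\le\tau\le k$. By Definition 1 and Assumption 2,
$$\mu_\tau=0\ \ (\tau<d),\qquad\mu_d\ge a^{d+1}(1+\bar\theta)^{-d},\qquad\mu_\tau\le\beta^\tau.\tag{3}$$

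Let $\Pi_s,\Pi_c,\Pi_u$ be the spectral projections of $A$ for the eigenvalues inside, on and outside the unit circle.

**Lemma 1.**

(a) Let $z_0$ be a vector that does not depend on the walk. Define $z_1,\dots,z_k$ by $z_\tau=Az_{\tau+1}+D\hat u_{k-\tau-1,J_\tau}$. For every realization of the disturbances,
$$|\hat X_{k,i}-z_0|^2_{P_{k,i}^{-1}}\le\mathbb E_J\sum_\tau W_\tau\chi_\tau\,|y_{[\tau]}-H_{[\tau]}z_\tau|^2_{R_{[\tau]}^{-1}}.\tag{4}$$
With $W_\tau$ replaced by $1$, this holds for any covariance prediction satisfying $\bar P_{t,j}\ge AP_{t-1,j}A^\top$.

(b) Under Assumptions 1–3, $P_{k,i}^{-1}\ge C^{-(L+1)}\Lambda I$, where
$$\Lambda=\min_{|x|=1}\sum_\tau\mu_\tau\big(|A^{-\tau}(I-\Pi_s)x|^2+|\Pi_sx|^2\big).$$

Lemma 1 rests on two familiar ideas: the least squares interpretation of fading memory filters [10], and the link between coupled Riccati equations and Markov jump control problems [5], [11]. It shows that the filter acts like a regression in which data of age $\tau$ have weight $\mu_\tau$. The total weight is exponentially small, which makes $P_{k,i}$ large. However, it appears on both sides of (4) and cancels. By (3), only ages comparable to $d$ matter.

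The last point needs a positive lower bound on $\theta_{k,i}$. To see what happens without it, consider the following fixed strongly connected digraph $\mathcal G_N$, $N\ge3$. Each node $i\ge2$ gives weight $1/3$ to each of $i-1$, $i$ and $N$, with coinciding weights added. Node 1 gives weight $1/3$ to itself and $2/3$ to node $N$. Only node 1 measures, with constant matrices $H$ and $R$.

**Theorem 3.** Let $A$ be nonsingular with $\rho=1$, and let $(A,H)$ be observable. Take constant $Q$ and $\bar Q\ne0$, and set $P_{0,i}=I$ and $\hat u_{k,i}=0$. On $\mathcal G_N$, consider the noise-free trajectory with $X_0=\hat X_{0,i}=0$ and $F_k=ku$, where $u\ne0$ is fixed.

(a) If $\theta_{k,i}\in[\theta,\bar\theta]$ with fixed $\theta>0$ and $\bar\theta$, then $\sup_{k,i}\mathrm{MSE}_{k,i}\le CN^{2r}$, with $C$ independent of $N$.

(b) Suppose instead that $\bar P_{k,i}=AP_{k-1,i}A^\top+\hat Q$ with a fixed $\hat Q\ge0$, or that (2) uses the trace-minimizing value
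$$\theta_{k,i}=\sqrt{\operatorname{tr}\bar Q\big/\operatorname{tr}(AP_{k-1,i}A^\top)}.$$
Then, for all sufficiently large $N$,
$$\sup_k\mathrm{MSE}_{k,N}\ge2^{N/(3r)}.$$

The first rule in (b) is the usual consensus on information filter [2]. The second is the minimizer in [9, Proposition 4.1]. Part (a) shows that clipping this minimizer to any fixed positive interval removes the exponential growth.

## IV. Examples

The following examples show that the remaining features of Theorem 1 are necessary. In each, $\theta=\bar\theta>0$ is arbitrary and $\hat Q$ is constant. Disturbances, feedforward terms, initial states and initial estimates are zero unless specified.

### A. The factor $\kappa$ is exact

Let $\rho>1$, let $(A,H)$ be observable, and let $a\le1/2$. Fix $1<\kappa''<\kappa$ and put $k=\lceil\kappa''d\rceil$. Take three nodes with $P_{0,j}=I$. Only node 1 measures, with matrices $H$ and $R=I$, so $L=m$ works.

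Nodes 1 and 2 hear only themselves, and so does node 3 before time $k-d$. At time $k-d$, node 3 gives weight $1/2$ to itself and to node 1. In the next $d$ steps it gives weight $a$ to itself and $1-a$ to node 2. Thus $d_{k,3}=d$.

Choose a unit vector $X_0$ with $|A^kX_0|\ge\rho^k$. The walk reaches node 1 with probability at most $a^d$, and $\gamma^\kappa=a\gamma$. Hence (4), with $z_0=0$, gives
$$|\hat X_{k,3}|^2_{P_{k,3}^{-1}}\le Ca^d\sum_{\tau\ge d}\beta^\tau\|A^{k-\tau}\|^2\le Ck^{2m}\rho^{2k}\gamma^{\kappa d}.$$
Node 2 only predicts, so $\|P_{k,3}\|\le2\|\tilde P_{k,2}\|\le Ck^{2m}\gamma^{-k}$. Therefore
$$|\hat X_{k,3}|^2\le Ck^{4m}\rho^{2k}\gamma^{\kappa d-k}=o(\rho^{2k}).$$
For large $d$, it follows that $\mathrm{MSE}_{k,3}\ge\frac12\rho^{2\kappa''d}$. No number smaller than $\kappa$ can replace it in Theorem 1(c).

### B. The exponential dependence on $L$ is necessary

Let $K=1-\beta^{1/4}$ and
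$$A=\begin{pmatrix}\sqrt\beta&0&0\\0&1&1\\0&0&1\end{pmatrix},\qquad P_0=\begin{pmatrix}K&K&0\\K&1&0\\0&0&1\end{pmatrix}.$$
Let $\hat Q$ be diagonal with first entry $K^2/(1-K)$. A single node measures the first coordinate, with $R=1$, at times $1,\dots,L$ only. Assumption 3 holds through the prior, with $\alpha$ independent of $L$.

If $P_{k-1}e_1=(K,s,0)^\top$, then $\bar P_ke_1=(K/(1-K),\beta^{-1/2}s,0)^\top$. The Kalman gain, which equals $P_ke_1$, is then $(K,\beta^{-1/4}s,0)^\top$. By induction, its second entry at time $L$ is $K\beta^{-L/4}$. If $v_L$ has unit variance, then
$$\mathrm{MSE}_L\ge K^2(1+\theta)^{L/2},$$
although the delay is zero. This is a form of covariance wind-up. With inflation, prolonged partial observation can be far more harmful than no observation.

### C. Node-dependent feedforward attains the exponent $4r-2$

Let $A=\begin{pmatrix}1&1\\0&1\end{pmatrix}$, so that $r=2$, and let $X_k\equiv0$. Two nodes take no measurements. They are isolated until time $k$, when they fuse with equal weights. Thus $d=k$ and $L=0$.

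Use the nominal model $\bar F(x,k)=x$ with saturation level one. The rule of [8] then sets $\hat u_{t,j}$ equal to the second coordinate of $\hat X_{t,j}$, clipped to $[-1,1]$. With $\hat X_{0,1}=e_2$ and $\hat X_{0,2}=0$, we obtain $\hat u_{t,1}=1$ and $\hat u_{t,2}=0$ for $t<k$. Hence
$$A^{-k}\tilde X_{k,1}=\big(-k(k+1)/2,\ k+1\big)^\top,\qquad\tilde X_{k,2}=0.$$
Moreover, $\tilde P_{k,j}=\beta^{-k}A^k(P_{0,j}+\Sigma_k)(A^k)^\top$, where $\Sigma_k=\sum_{t=1}^k\beta^tA^{-t}\hat Q(A^{-t})^\top$ converges to a matrix $\Sigma$. For a sufficiently large fixed $\sigma$, choose the positive definite priors so that
$$P_{0,1}+\Sigma=\sigma I,\qquad P_{0,2}+\Sigma=\sigma\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
Then $\hat X_{k,1}=A^kM_kA^{-k}\tilde X_{k,1}$, where
$$M_k=(P_{0,2}+\Sigma_k)(P_{0,1}+P_{0,2}+2\Sigma_k)^{-1}\longrightarrow\frac18\begin{pmatrix}5&1\\1&5\end{pmatrix}.$$
The first coordinate of $\hat X_{k,1}$ is therefore $-k^3/16+o(k^3)$. The squared error has order $d^6=d^{4r-2}$. With the feedforward switched off, Theorem 1(a) gives $O(d^4)$.

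## V. Conclusion

The actual error of the ESDKF at a relay can be exponentially smaller than the covariance it reports. Under Assumptions 1–3 with fixed $L$, common feedforward and spectral radius one, it is polynomial in the information delay, and of optimal order when the uncertain dynamics enter controllably. Inflation bounded away from zero secures this behavior, whereas unconstrained trace minimization can destroy it. The upper bounds do not cover time-varying system matrices, or node-dependent feedforward in the presence of strictly stable modes.

## Appendix A: Proof of Lemma 1

**(a)** Put $V_{t,j}(z)=|\hat X_{t,j}-z|^2_{P_{t,j}^{-1}}$, and define $\tilde V_{t,j}$ and $\bar V_{t,j}$ in the same way. We have
$$V_{t,j}(z)\le\sum_la_{j,l}(t)\tilde V_{t,l}(z),\qquad\tilde V_{t,j}(z)\le\bar V_{t,j}(z)+|y_{t,j}-H_{t,j}z|^2_{R_{t,j}^{-1}}.$$
Indeed, each right side is a nonnegative quadratic with the same Hessian and minimizer as the corresponding left side. If $(t,j)$ is inactive, then $\tilde V_{t,j}=\bar V_{t,j}$.

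Since $\bar P_{t,j}\ge(1+\theta_{t,j})AP_{t-1,j}A^\top$,
$$\bar V_{t,j}(Az+D\hat u_{t-1,j})\le(1+\theta_{t,j})^{-1}V_{t-1,j}(z).$$
Iterate these inequalities from $t=k$ down to $t=0$, where $\tilde V_{0,j}(z)=|y_{0,j}-z|^2_{R_{0,j}^{-1}}$. This gives (4). If only $\bar P_{t,j}\ge AP_{t-1,j}A^\top$ is known, the same proof applies with the factors $(1+\theta_{t,j})^{-1}$ replaced by one.

**(b)** The minimum norm formula for a linear equation gives
$$|x|^2_{\bar P_{t,j}^{-1}}=\min\Big\{(1+\theta_{t,j})^{-1}|x'|^2_{P_{t-1,j}^{-1}}+|w|^2:\ x=Ax'+\hat Q_{t,j}^{1/2}w\Big\}.$$
Fix $x$ and choose minimizers successively along the walk. This produces vectors $x_0=x,x_1,\dots,x_k$ and $w_0,\dots,w_{k-1}$ with
$$x_\tau=Ax_{\tau+1}+\hat Q_{[\tau]}^{1/2}w_\tau,$$
where $x_{\tau+1}$ and $w_\tau$ depend only on $J_0,\dots,J_\tau$. (In this appendix, $x_\tau$ is unrelated to the plant state.) With $w_k=0$, the covariance recursion gives
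$$|x|^2_{P_{k,i}^{-1}}=\mathbb E_J\sum_\tau W_\tau c_\tau,\qquad c_\tau=|x_\tau|^2_{S_{[\tau]}}+|w_\tau|^2.\tag{5}$$
We also have
$$x_\tau=A^hx_{\tau+h}+\sum_{l<h}A^l\hat Q_{[\tau+l]}^{1/2}w_{\tau+l}.\tag{6}$$

Condition on $J_0,\dots,J_\tau$ and suppose that $\chi_\tau=1$. Put $t=k-\tau$ and $\ell=\min(L,t)$. Every pair $(t-h,l)\to(t,J_\tau)$ with $h\le\ell$ is visited with conditional probability at least $a^L$. Assumption 3, applied to $A^{-\ell}x_\tau$, therefore gives
$$\alpha|A^{-\ell}x_\tau|^2\le a^{-L}\sum_{h\le\ell}\mathbb E_J\big[|A^{-h}x_\tau|^2_{S_{[\tau+h]}}\,\big|\,J_0,\dots,J_\tau\big].$$
Substituting (6) on the right yields
$$|x_\tau|^2\le C^{L+1}\sum_{h\le\ell}\mathbb E_J[c_{\tau+h}\mid J_0,\dots,J_\tau].$$
Multiply by $W_\tau\chi_\tau$, use $W_\tau\le(1+\bar\theta)^LW_{\tau+h}$, sum over $\tau$, and average. By (5),
$$\mathbb E_J\sum_\tau W_\tau\chi_\tau|x_\tau|^2\le C^{L+1}|x|^2_{P_{k,i}^{-1}}.\tag{7}$$

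Next, write (6) between the indices $0$ and $\tau$, and apply $A^{-\tau}(I-\Pi_s)$ and $\Pi_s$ to it. We have $\sup_{l\ge0}\|A^l\Pi_s\|<\infty$ and $W_\tau\le\beta^{\tau-l}W_l$ for $l\le\tau$. Hence
$$W_\tau^{1/2}\big(|A^{-\tau}(I-\Pi_s)x|+|\Pi_sx|\big)\le CW_\tau^{1/2}|x_\tau|+\sum_{l<\tau}g_{\tau-l}W_l^{1/2}|w_l|,$$
where $g_h=C\beta^{h/2}(1+\|A^{-h}(I-\Pi_s)\|)$. The norm in $g_h$ grows at most polynomially, so $(g_h)$ is summable.

Multiply by $\chi_\tau$, square, sum over $\tau$, and apply Young's convolution inequality. Averaging over the walk gives
$$\sum_\tau\mu_\tau\big(|A^{-\tau}(I-\Pi_s)x|^2+|\Pi_sx|^2\big)\le C\,\mathbb E_J\sum_\tau W_\tau\big(\chi_\tau|x_\tau|^2+|w_\tau|^2\big).$$
By (5) and (7), the right side is at most $C^{L+1}|x|^2_{P_{k,i}^{-1}}$. ∎

## Appendix B: Proof of Theorem 1

The exact exponent in part (a) needs an approximation lemma. It says that weights which determine a free trajectory poorly also allow every forced trajectory to be fitted well.

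**Lemma 2.** Let $B$ be a real matrix whose eigenvalues have modulus one and whose largest Jordan block has size $r$. Let $\mu_0,\dots,\mu_T\ge0$ be arbitrary, and put
$$\lambda=\min_{|x|=1}\sum_{\tau=0}^T\mu_\tau|B^\tau x|^2.$$
Let $\xi_0=0,\xi_1,\dots,\xi_T$ be random vectors with $\|\xi_{\tau+1}-B\xi_\tau\|_2\le1$. Then there is a random vector $\zeta$ such that
$$\|\zeta\|_2\le C(T+1)^r,\qquad\sum_{\tau=0}^T\mu_\tau\big(1+\|\xi_\tau-B^\tau\zeta\|_2^2\big)\le C(T+1)^{2r}\lambda,$$
where $C$ depends only on $B$.

*Proof.* Put $U=T+1$. Since $\|B^{-\tau}\|\le CU^{r-1}$ for $\tau\le T$,
$$\sum_\tau\mu_\tau\le CU^{2r-2}\lambda.\tag{8}$$
In a fixed complex basis, $B$ is block diagonal with blocks $\nu e^Z$, where $|\nu|=1$ and $Z$ is the upper shift matrix. For a block of size $r'$, call $(g(t),g'(t),\dots,g^{(r'-1)}(t))$ the jet of a function $g$ at $t$. For polynomials of degree less than $r'$, the matrix $e^{tZ}$ maps the jet at $0$ to the jet at $t$.

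*Step 1: interpolation points.* Let the unit vector $x$ attain $\lambda$. One of its coordinates in the chosen basis has modulus at least $c$. The same coordinate of $B^\tau x$ is $\nu^\tau g(\tau)$, for a polynomial $g$ of degree less than $r$. The later coordinates of that block give all nonzero derivatives of $g$, multiplied by $\nu^\tau$.

Put $q=g/g(0)$ and $q_\tau=\max_{[\tau,\tau+1]}|q|$. Taylor's formula gives $q_\tau\le C|B^\tau x|$, so
$$\sum_\tau\mu_\tau q_\tau^2\le C\lambda.\tag{9}$$

Factor $q(t)=\prod_h(1-t/z_h)$, and let $t_h$ be the point of $[0,U]$ nearest to $z_h\in\mathbb C$. For $t\in[0,U]$,
$$|t-t_h|\le2U\,|1-t/z_h|.$$
If $|z_h|\le2U$, this follows from $|t-t_h|\le|t-z_h|$. Otherwise it follows from $|1-t/z_h|\ge1/2$. Add points $t_h=0$ until there are $r$ points. Then
$$\prod_{h=1}^r|t-t_h|\le(2U)^r\min\{1,|q(t)|\},\qquad t\in[0,U].\tag{10}$$
These points are deterministic.

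*Step 2: interpolation in one block.* Consider any block $\nu e^Z$, and let $\eta_\tau$ be $\nu^{-\tau}$ times the corresponding part of $\xi_\tau$. Then $\eta_0=0$ and $\|\eta_{\tau+1}-e^Z\eta_\tau\|_2\le C$. Put $\eta_{T+1}=e^Z\eta_T$.

We may assume that the block has size $r$. Otherwise, pad its increments with leading zeros and let them drive a block of size $r$. The last coordinates of that block reproduce $\eta_\tau$, and we keep only these coordinates at the end.

On each interval $[\tau,\tau+1]$, let $f$ be the polynomial of degree at most $2r+1$ with endpoint jets $\eta_\tau,\eta_{\tau+1}$ and with $f^{(r)}=0$ at both endpoints. This defines a random function $f\in C^r[0,U]$. On $[\tau,\tau+1]$, it differs from the polynomial of degree less than $r$ with jet $\eta_\tau$ by a fixed linear function of $\eta_{\tau+1}-e^Z\eta_\tau$. Hence $\|f^{(r)}(t)\|_2\le C$ for all $t$.

Let $\pi$ be the Hermite interpolant of $f$ at $t_1,\dots,t_r$, of degree less than $r$. Then
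$$f(t)-\pi(t)=f[t,t_1,\dots,t_r]\prod_h(t-t_h).$$
By the Hermite–Genocchi formula [12], $r!\,f[t,t_1,\dots,t_r]$ is an average of $f^{(r)}$ with respect to a probability measure on $[0,U]$ that depends only on the points. Together with (10), this gives
$$\|f(t)-\pi(t)\|_2\le CU^r\min\{1,|q(t)|\}.$$

Expand $f-\pi$ about $\tau$ and evaluate at the $r$ points $\tau+h/r$, $0\le h<r$. The Taylor remainders have $\|\cdot\|_2$-norm at most $C$. Inverting a fixed Vandermonde matrix shows that the jet of $f-\pi$ at $\tau$ has $\|\cdot\|_2$-norm at most $C(1+U^r\min\{1,q_\tau\})$.

*Step 3: assembling the blocks.* In each block, let $\zeta$ be the jet of $\pi$ at $0$. Then
$$\|\xi_\tau-B^\tau\zeta\|_2\le C(1+U^r\min\{1,q_\tau\}).$$
Taking $\tau=0$ bounds $\|\zeta\|_2$. Squaring and summing, with (8) and (9), gives the second bound. Replacing $\zeta$ by its real part in the original basis preserves both bounds. ∎

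**Proof of Theorem 1.**

*Step 1: a comparison trajectory.* Put
$$\phi_\tau=D\hat u_{k-\tau-1,J_\tau}-Du_{k-\tau-1}-\omega_{k-\tau-1},\qquad\xi_\tau=\sum_{l<\tau}A^{l-\tau}\Pi_c\phi_l.$$
For each fixed walk, $\|\phi_\tau\|_2\le C$ and $\|\xi_\tau\|_2\le C(\tau+1)^r$.

Let $\zeta$ be a random vector in the range of $\Pi_c$ that does not depend on the walk. Define
$$\varepsilon_\tau=\sum_{l=\tau}^{k-1}A^{l-\tau}\Pi_s\phi_l-\sum_{l<\tau}A^{l-\tau}\Pi_u\phi_l+A^{-\tau}\zeta-\xi_\tau.$$
The first two sums have $\|\cdot\|_2$-norm at most $C$, and $\varepsilon_\tau=A\varepsilon_{\tau+1}+\phi_\tau$. By hypothesis, either $\Pi_s=0$ or the $\phi_l$ do not depend on the walk. In both cases $\varepsilon_0$ does not depend on the walk.

Thus $z_\tau=X_{k-\tau}+\varepsilon_\tau$ is admissible in Lemma 1(a), and
$$y_{[\tau]}-H_{[\tau]}z_\tau=v_{[\tau]}-H_{[\tau]}\varepsilon_\tau.$$
Take expectations in (4) and use Lemma 1(b). This gives
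$$\mathrm{MSE}_{k,i}\le C(1+\|\zeta\|_2^2)+\frac{C^{L+1}}{\Lambda}\sum_\tau\mu_\tau\Big(1+\max_J\|\xi_\tau-A^{-\tau}\zeta\|_2^2\Big).\tag{11}$$

*Step 2: old data are negligible.* We have $\|A^\tau\|\ge1$ and $|(I-\Pi_s)x|^2+|\Pi_sx|^2\ge|x|^2/2$. Therefore
$$\Lambda\ge\frac12\sum_\tau\mu_\tau\|A^\tau\|^{-2}.\tag{12}$$
Keep only the term $\tau=d$. By (3) and the identity $\gamma^\kappa=a/((1+\bar\theta)\rho^2)$,
$$\Lambda\ge c(d+1)^{-2m}\gamma^{\kappa d}.$$

Fix $\kappa_1>\kappa$, with $\kappa_1<\kappa'$ in case (c), and put $T=\lfloor\kappa_1d\rfloor$. By (3),
$$\sum_{\tau>T}\mu_\tau(\tau+1)^{4m}\le C(T+1)^{4m}\rho^{2T}\gamma^T\le C\rho^{2T}\Lambda.\tag{13}$$
The last step holds because $\gamma^{(\kappa_1-\kappa)d}$ decays faster than any power of $d$ grows.

*Step 3: parts (b) and (c).* Take $\zeta=0$ in (11). Use (12) for the terms $\tau\le T$ and (13) for the others. Then
$$\mathrm{MSE}_{k,i}\le C^{L+1}\Big((T+1)^{2r}\max_{\tau\le T}\|A^\tau\|^2+\rho^{2T}\Big).$$
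If $\rho=1$, then $\|A^\tau\|\le C(\tau+1)^{r-1}$, which proves (b). If $\rho>1$, the expression in parentheses is at most $C(T+1)^{4m}\rho^{2T}\le C\rho^{2\kappa'd}$, which proves (c).

*Step 4: part (a).* Now $\xi_\tau$ does not depend on the walk, and
$$\xi_{\tau+1}-A^{-1}\xi_\tau=A^{-1}\Pi_c\phi_\tau.$$
After scaling by a constant, apply Lemma 2 to the restriction of $A^{-1}$ to the range of $\Pi_c$, with horizon $\min(T,k)$. Use the resulting $\zeta$ in (11).

Since $A$ has a real eigenvector with eigenvalue one, $\lambda\le\sum_\tau\mu_\tau$. Since $\rho=1$, we have $I-\Pi_s=\Pi_c$. The definition of $\Lambda$ therefore gives
$$\Lambda\ge\lambda\min_{|x|=1}\big(|\Pi_cx|^2+|\Pi_sx|^2\big)\ge\lambda/2.$$
So the terms $\tau\le T$ of the sum in (11) total at most $C(T+1)^{2r}\Lambda$.

For $\tau>T$, the bound $\|\zeta\|_2\le C(T+1)^r$ gives $\|\xi_\tau-A^{-\tau}\zeta\|_2\le C(\tau+1)^{2r-1}$. By (13), these terms total at most $C\Lambda$. Thus (11) gives $\mathrm{MSE}_{k,i}\le C^{L+1}(T+1)^{2r}$, which proves (a). ∎

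## Appendix C: Proofs of Theorems 2 and 3

**Proof of Theorem 2.** (a) Iterating $\bar P_{t,j}^{-1}\le\beta A^{-\top}P_{t-1,j}^{-1}A^{-1}$ gives
$$P_{k,i}^{-1}\le b\sum_{\tau\ge d}\beta^\tau(A^{-\tau})^\top A^{-\tau},$$
because no active pair of age less than $d$ contributes. Evaluate both Hermitian forms at a complex unit eigenvector of $A$ whose eigenvalue has modulus $\rho$. The smallest eigenvalue of $P_{k,i}^{-1}$ is then at most $b\gamma^d/(1-\beta)$.

(b) Some entry $(h,j)$ satisfies
$$\sum_{\tau<d}|(A^\tau D)_{h,j}|\ge\frac1{mp}\sum_{\tau<d}\|A^\tau D\|.$$
Take zero noises and $X_0=\hat X_{0,l}=0$. Consider the two inputs
$$u_t=\pm\sqrt b\,\operatorname{sign}\big((A^{k-1-t}D)_{h,j}\big)e_j\qquad(k-d\le t<k),$$
with $u_t=0$ at other times. In both cases $X_s=0$ for $s\le k-d$, so all data available to the estimator are zero. The two values of $X_k$ are opposite. For one of them, the error is therefore at least $\frac{\sqrt b}{mp}\sum_{\tau<d}\|A^\tau D\|$.

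By the Hautus test, $(A,D)$ is controllable. Hence $\|A^\tau\|\le C\sum_{h<m}\|A^{\tau+h}D\|$. Also $\|A^\tau\|\ge c\max\{(\tau+1)^{r-1},\rho^\tau\}$. For $d\ge m$, it follows that
$$\sum_{\tau<d}\|A^\tau D\|\ge c\sum_{\tau\le d-m}\|A^\tau\|\ge c\max\{d^r,\rho^d\}.$$
For $1\le d<m$, use $\|D\|=1$ and decrease $c$. ∎

**Proof of Theorem 3.** Here the constants may depend on all the fixed data of the theorem, but not on $N$ or $k$.

(a) Apply Theorem 1(a) with $a=1/3$, $L=m$ and $d_{k,i}\le N$.

(b) We first bound the covariances. For the trace-minimizing rule,
$$\theta_{t,j}AP_{t-1,j}A^\top+\theta_{t,j}^{-1}\bar Q\le2\sqrt{\operatorname{tr}\bar Q\,\operatorname{tr}(AP_{t-1,j}A^\top)}\;I.$$
Fix $k\ge1$ and put $M=\max_{t\le k,\,j}\|P_{t,j}\|\ge1$. Under either rule,
$$\bar P_{t,j}\le AP_{t-1,j}A^\top+C\sqrt M\,I\qquad(t\le k).$$
The update and fusion steps preserve any matrix upper bound shared by all nodes. By induction,
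$$P_{t,j}\le A^t(A^t)^\top+C\sqrt M\sum_{\tau<t}A^\tau(A^\tau)^\top.$$
Thus $M\le Ck^{2r-1}\sqrt M$, and so $M\le Ck^{4r-2}$.

Now start the walk at node $N$. A node $j<N$ can be entered only from $j$ or $j+1$, each with probability $1/3$. Since $\frac13\,2^{j-N}+\frac13\,2^{j+1-N}=2^{j-N}$, induction gives $\Pr(J_\tau=j)\le2^{j-N}$ for $\tau<k$.

Apply Lemma 1(a) with $W_\tau$ replaced by one and $z_0=0$. The time-zero term vanishes, and $|X_t|\le Ct^r$. Therefore
$$|\hat X_{k,N}|^2\le M\,2^{1-N}\sum_{t=1}^k|HX_t|^2_{R^{-1}}\le C\,2^{-N}k^{6r-1}.$$
At $k=\lceil2^{N/(6r-1)}\rceil$, we have $|\hat X_{k,N}|\le C$, whereas $|X_k|\ge|F_k|=k|u|$. For large $N$, the squared error is at least $c\,2^{2N/(6r-1)}$, which exceeds $2^{N/(3r)}$. ∎
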